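# Optimal Thresholds and the Exact Waterfall Exponent of Bit Flipping on Random $(v,w)$-regular MDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order in the exponent, how small the decoding failure rate (DFR) of parallel bit flipping can be made by choosing its thresholds. We consider Gallager's ensemble of $(v,w)$-regular codes of length $n$ with $t$ random errors, in the waterfall region of the cryptographic scaling: $v,w=\Theta(t)$, $n=t^{2+o(1)}$, and $x=2\sqrt v\,e^{-2wt/n}-\sqrt{2\ln(n/t)}$ is bounded. Three iterations, with thresholds affine in the syndrome weight, have DFR $\Phi(-x)^te^{o(t)}$, where $\Phi$ is the standard normal distribution function. No choice of thresholds for $\exp(o(\sqrt{\ln t}))$ iterations has a better exponent, even if it is made knowing the error. The same lower bound holds for any number of iterations in a broad class of decoders that flip at most $t\exp(o(\sqrt{\ln t}))$ distinct positions. The exponent is zero for two iterations whose first threshold depends only on the syndrome, and for $o(\sqrt{\ln t}/\ln\ln t)$ iterations with thresholds fixed in advance. The proofs use no independence heuristic.

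## I. Introduction

A $(v,w)$-regular binary code has an $r\times n$ parity-check matrix $H$ with columns $h_j$ of weight $v$ and rows of weight $w>v$. We draw $H$ from Gallager's ensemble [1]. Here $n=qw$ and $r=qv$, and the rows form $v$ independent *layers*. Each layer is a uniformly random ordered partition of the positions into $q$ checks of size $w$. The error $E$ is an independent uniform set of $t$ positions. We identify sets with binary vectors.

The decoder receives the syndrome $s=HE$ and fails if it does not output $E$. The DFR is the probability of failure over $H$ and $E$.

> **Algorithm 1 (parallel bit flipping).** Set $\bar e=0$. For $i=1,\dots,L$, while $s\ne0$:
> 1. For each $j$, compute the counter $\mathtt{upc}_j$, the number of checks $a$ that contain $j$ and have $s_a=1$.
> 2. Choose a threshold $\mathtt{th}^{(i)}$ and let $F=\{j:\mathtt{upc}_j\ge\mathtt{th}^{(i)}\}$.
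> 3. Replace $\bar e$ by $\bar e+F$ and $s$ by $s+HF$.
>
> Output $\bar e$.

We write $d^{(i)}=E+\bar e$ for the discrepancy after $i$ iterations, and $y^{(i)}$ for the weight of its syndrome.

In cryptosystems based on moderate density (MDPC) codes, such as BIKE [5], decoding failures reveal the key [6]. The values $v,w,t$ are proportional to the security level, so the DFR must be $2^{-\Theta(t)}$. Such rates cannot be simulated.

Chaulet and Sendrier [7] found experimentally that thresholds should follow the syndrome weight. Annechini, Barenghi and Pelosi [2], extending [3], pose the problem of a closed form DFR for thresholds that depend on the whole state of the decoder. They model two iterations and optimize the thresholds inside the model. They observe that the best first threshold is nearly affine in $y^{(0)}$ and that it clearly outperforms a fixed one. A three-iteration model appears in [4]. The BF-Max decoder [8] flips one position per iteration, and its model is built from the probability that all the errors have smaller counters than some correct position. That expression is the closest precursor of ours. These models make probabilistic assumptions, and each concerns one family of decoders.

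Unconditional bounds for one iteration are given in [9], [10]. The multi-iteration bounds of [9] assume independent decisions. For polylogarithmic row weight, [12] proves a correction radius of about $n\ln w/(4w)$ for single-bit descent, with no converse. Extrapolation from simulations rests on a concavity assumption [11]. We know of no earlier matching upper and lower bounds on the waterfall DFR that range over all threshold rules.

**Contributions.** Put
$$\varepsilon=e^{-2wt/n},\qquad \mu=2\varepsilon\sqrt v,\qquad \tau=\sqrt{2\ln(n/t)}.$$
Measured in standard deviations, $\mu$ is the advantage of the counter of an error, and $\tau$ is the level exceeded by roughly $t$ correct positions. An analogous comparison governs greedy decoding of sparse superposition codes [13]. All our results assume
$$t\to\infty,\qquad v,w=\Theta(t),\qquad n=t^{2+o(1)},\qquad |\mu-\tau|=O(1).\tag{1}$$
This forces $w=\Theta(\sqrt{n\ln n})$, the MDPC density.

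For $3\le L\le e^{o(\tau)}$, a range that includes every polylogarithmic $L\ge 3$, we prove
$$\min_{\text{threshold rules}}\ \ln \mathrm{DFR}=t\ln\Phi(\tau-\mu)+o(t).$$
The minimum is over all rules, and an explicit three-iteration rule attains it up to $o(t)$ (Theorem 1). The lower bound extends to unboundedly many iterations and to other forms of bit flipping, provided that at most $te^{o(\tau)}$ distinct positions are flipped (Theorem 2). The exponent drops to zero with two iterations whose first threshold is a function of the syndrome, and with $o(\tau/\ln\ln t)$ thresholds fixed in advance (Theorem 3).

The formula is the probability that essentially no error rises above the level $\tau$. The main work is to show that later iterations cannot recover from this exponentially rare event.

## II. Preliminaries

From (1),
$$\tau^2\sim2\ln t,\qquad t/q\sim\tfrac14\ln t,\qquad \varepsilon=\Theta\big(\sqrt{\ln t/t}\big),\qquad r\varepsilon^2=\Theta(t).$$
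Increasing $q$ by one changes $\mu-\tau$ by $o(1)$, so every real limit of $\mu-\tau$ occurs. We write $\tilde O(t^c)$ for a quantity of absolute value at most $t^{c+o(1)}$. A probability is *overwhelming* if it is $1-e^{-\omega(t)}$. We always take $t$ large.

For a syndrome of weight $y$, the average counter is $y/q$. We define the *signs* and *scores*
$$\sigma_a=(-1)^{s_a},\qquad \xi_j=\frac2{\sqrt v}\Big(\mathtt{upc}_j-\frac yq\Big).$$
Unless stated otherwise, they refer to the initial syndrome. Note that $|\xi_j|\le2\sqrt v$. If $N_a(F)$ is the number of positions of $F$ in check $a$, then
$$\sum_{j\in F}\xi_j=-\frac1{\sqrt v}\sum_a\sigma_a\Big(N_a(F)-\frac{|F|}q\Big).\tag{2}$$

Besides the Hoeffding, Bernstein and Berry–Esseen inequalities, we use the following tools.

*The free law.* Placing $u$ marks uniformly in $M\le n$ slots is the same as marking each slot independently with probability $u/M$ and conditioning on the total being $u$. This is the most likely total, so it has probability at least $(n+1)^{-1}$. With two kinds of marks the bound is $(n+1)^{-2}$. We call the unconditioned law *free*. Over all $v$ layers, a true probability is at most $e^{O(t\ln t)}$ times the free one.

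*Negative association* [16]. The entries of a randomly permuted vector are negatively associated. The property is preserved by independent unions and by increasing functions of disjoint subfamilies. It implies nonpositive covariances, the product bound for joint upper or lower tails, and the Chernoff–Hoeffding bounds.

*Convex concentration* [17]. If $f$ is convex and $\ell$-Lipschitz on $\mathbb R^r$ and $\sigma$ is uniform on $\{\pm1\}^r$, then $\Pr(|f-\mathbb Ef|>z)\le Ce^{-cz^2/\ell^2}$, with absolute constants.

**Lemma 1.** Let $X$ be a sum of independent Bernoulli variables with variance $V\to\infty$. Every value has probability at most $(2\pi V)^{-1/2}(1+O(V^{-1/2}))$. If $k$ is an integer, $|k-\mathbb EX|\le V/2$ and $z=(k-\mathbb EX)/\sqrt V$, then
$$\Pr(X=k)=(2\pi V)^{-1/2}\exp\Big(-\frac{z^2}2+O\Big(\frac{1+|z|^3}{\sqrt V}\Big)\Big).$$

*Proof.* Platonov's bound (see [18]) states that $|\sqrt V\Pr(X=k)-\Phi'(z)|\le C/\sqrt V$ for all $k$. This gives the first claim.

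The function $\psi(\theta)=\ln\mathbb Ee^{\theta X}$ satisfies $|\psi'''|\le\psi''$, so $Ve^{-|\theta|}\le\psi''(\theta)\le Ve^{|\theta|}$. Hence $\psi'(\theta)=k$ has a solution with $|\theta|\le1$ and $\theta=z/\sqrt V+O(z^2/V)$. At this solution, $\psi(\theta)-\theta k=-z^2/2+O(|z|^3/\sqrt V)$. Apply Platonov's bound to the tilted law, which is a Bernoulli sum with mean $k$. ∎

## III. Distribution of the Counters Given the Syndrome

We show that the counters of the errors behave as independent variables once the syndrome is known, even on exponentially rare events. For the lower bounds, this must remain true when most of $H$ and a few errors are known too. We treat two settings together:

- *plain:* $m=0$ and $M=n$;
- *masked:* $m=\lfloor t/\ln^6t\rfloor$ and $nt^{-o(1)}\le M\le n/2$.

Put $u=t-m$, $p=u/M$ and $\kappa=m/q=O(\ln^{-5}t)$. Choose uniformly a set $W$ of $M$ positions, a subset $U\subseteq W$ of size $u$, and a set $R$ of $m$ positions outside $W$. Then $E=U\cup R$ has the correct law.

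The *view* consists of $W,U,R$, the columns outside $W$, and $s$. It determines $T_a=N_a(W)$, $N_a=N_a(R)$ and $\varphi_a=(-1)^{N_a}$. Given the view, the layers are independent.

A check is *exceptional* if $|T_a-M/q|>t^{0.9}$, and *heavy* if $N_a>t^{0.1}$. A layer is *balanced* if the sums of $\sigma_a$ and of $\sigma_a\varphi_a$ over it are both at most $t^{0.8}$ in absolute value. The view is *regular* if:

- (R1) at most $t^{1/4}$ checks are exceptional;
- (R2) $\sum_{\text{heavy}}N_a\le t^{1.1}$ and $\sum_{\text{not heavy}}N_a(N_a-1)\le2r\kappa^2$;
- (R3) at most $t^{0.45}$ layers are unbalanced;
- (R4) $|\sum_a\sigma_a(T_a-M/q)|\le t^{2.45}$.

**Lemma 2.** The view is regular with overwhelming probability. In the plain setting, all layers are balanced with probability $1-o(1)$.

Let $X_{jb}$ be the syndrome bit of the check containing $j$ in layer $b$. The view fixes the parity of $\sum_{j\in U}X_{jb}$, so we set aside an arbitrary $j_0\in U$. Define
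$$\beta_b=\frac12-\frac1{2M}\sum_{a\in b}\sigma_aT_a+\frac{\varepsilon e^{2\kappa}}q\sum_{a\in b}\varphi_a,\qquad z_b=\frac1{\sqrt u}\Big(\sum_{j\in U\setminus\{j_0\}}X_{jb}-u\beta_b\Big).$$

**Lemma 3.** Condition on a view satisfying (R1), and let layer $b$ be balanced. Then $\beta_b=\frac12+\tilde O(t^{-0.1})$, and:

1. Each value of $(X_{jb})_{j\in U\setminus\{j_0\}}$ with $|z_b|\le t^{0.3}$ has the probability it would have for independent Bernoulli($\beta_b$) bits, multiplied by $\exp(\tilde O(t^{-0.1})(1+z_b^2))$.
2. $\Pr(|z_b|\ge z)\le t^{O(1)}e^{-cz^2}$ for a constant $c>0$ and all $z\ge0$.

Both lemmas are proved in Appendix A.

**Proposition 4.** Let $|x-\mu|=O(1)$.

(a) Given any regular view and any $U'\subsetneq U$, the probability that $\xi_j\le x$ for all $j\in U'$ is at most $\Phi(x-\mu)^{|U'|}e^{o(t/\ln^6t)}$.

(b) The probability that at most one error has score above $x$ is at least $\Phi(x-\mu)^te^{-o(t/\ln^6t)}$.

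*Proof.* Put $\zeta_a=\varphi_a-1+2N_a=4\lfloor N_a/2\rfloor$. Then
$$\zeta_a\le2N_a,\qquad \zeta_a\le\zeta_a^2\le8N_a(N_a-1).\tag{3}$$
Since $\sum_aN_a=r\kappa$, (R2) gives $\sum_a\varphi_a=r(1-2\kappa+O(\kappa^2))+O(t^{1.1})$. The term of first order in $\kappa$ cancels against $e^{2\kappa}$. With (R4), we obtain
$$\sum_b\beta_b=\frac yq+\varepsilon v\,(1+O(\kappa^2))+\tilde O(t^{0.45}).$$
Every $\beta_b$ is $O(1)$. Let $J$ be a set of balanced layers that omits at most $2t^{0.45}$ of the $v$ layers. By Berry–Esseen, a sum of independent Bernoulli($\beta_b$) bits over $J$ is at most $y/q+x\sqrt v/2$ with probability
$$\Phi(x-\mu)+O(\mu\kappa^2)+\tilde O(t^{-0.05})=\Phi(x-\mu)\,e^{o(1/\ln^6t)}.\tag{4}$$

(a) Take $j_0\notin U'$. By Lemma 3, $\mathbb Ee^{cz_b^2/2}\le t^{O(1)}$ in each balanced layer. So the sum of $z_b^2$ over these layers is at most $t\ln^2t$ with overwhelming probability. In that case, the balanced layers with $|z_b|\le t^{0.3}$ form a set $J$ as above.

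There are $e^{\tilde O(t^{0.45})}$ possible sets $J$. For each of them, replacing the bits in $J$ by independent ones costs a factor $e^{\tilde O(t^{0.9})}$. Dropping the other layers only lowers the counters. Now apply (4) to each $j\in U'$.

(b) Use the plain setting, and condition on a view with all layers balanced. For independent bits, let $A$ be the event that all errors except $j_0$ have score at most $x$. Its probability is the $(t-1)$-th power of (4).

Given $A$, the rows $(X_{jb})_b$ are still independent. By the first claim of Lemma 1, conditioning changes the mean of each bit by $O(t^{-1/2})$. Hoeffding's inequality then gives $\max_b|z_b|\le\ln t$ with conditional probability $1-o(1)$. On this event, Lemma 3 transfers the bound to the true law at a cost $e^{\tilde O(t^{0.9})}$. ∎

## IV. DFR and Thresholds

**Theorem 1.** Assume (1).

(a) Let $\eta=\tau^{-1/3}$. Three iterations of Algorithm 1 with
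$$\mathtt{th}^{(1)}=\frac vr\,y^{(0)}+\frac{\tau+\eta}2\sqrt v,\qquad \mathtt{th}^{(2)}=\frac vr\,y^{(1)}+\sqrt v\ln^2t,\qquad \mathtt{th}^{(3)}=\frac v2$$
have DFR at most $\Phi(\tau-\mu)^te^{o(t)}$.

(b) Let $L\le e^{o(\tau)}$. With probability at least $\Phi(\tau-\mu)^te^{-o(t)}$ over $(H,E)$, no sequence of at most $L$ thresholds makes Algorithm 1 output $E$.

**Proof of Theorem 1(a).** The thresholds are positive, so stopping at a zero syndrome does not affect the output.

*First iteration.* Condition on $E$ and its columns. The other counters are negatively associated. Each is a sum of $v$ independent bits, with mean at most $wy/(n-t)=y/q+O(\ln t)$. By Hoeffding's inequality, each reaches the threshold with probability at most $(t/n)e^{-\eta\tau}$. So $\eta t$ or more correct positions are flipped with probability at most $(e^{1-\eta\tau}/\eta)^{\eta t}=e^{-\omega(t)}$.

If fewer than $2\eta t$ errors are flipped, some $t-\lceil2\eta t\rceil$ errors all have scores below $\tau+\eta$. There are $e^{o(t)}$ such subsets. By Lemma 2 and Proposition 4(a), this has probability at most $\Phi(\tau-\mu)^te^{o(t)}$. Outside these two events, $|d^{(1)}|\le(1-\eta)t$.

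*Second iteration.* Put $k=\lfloor t/\ln^2t\rfloor$ and $g=\sqrt v\ln^2t$. Fix a set $d$ of size $\ell\le(1-\eta)t$, and a set $F$ of size $k$ inside $d$ or disjoint from it. With the signs of $Hd$, let
$$Y_a=-\tfrac12\sigma_a\big(N_a(F)-k/q\big).$$
By (2), $\sum_aY_a$ is the total excess of the counters in $F$ over the average counter.

Under the free law the $Y_a$ are independent, and $\mathbb E[Y_a^2e^{|Y_a|}]=O(k/q)$. If $F\cap d=\emptyset$, then $\mathbb EY_a=-\frac kq\frac\ell n(1-\frac{2\ell}n)^{w-1}\le0$. If $F\subseteq d$, then
$$\mathbb EY_a=\frac kq\Big(1-\frac\ell n\Big)\Big(1-\frac{2\ell}n\Big)^{w-1}\ge\frac k{2q}\,\varepsilon e^{2\eta t/q}\ge\frac{2kg}r.$$
Wrong decisions on all of $F$ require $\sum Y_a\ge kg$ in the first case and $\sum Y_a\le kg$ in the second. A Chernoff bound with parameter a small multiple of $g/v$ bounds either probability by $e^{-\Omega(kg^2/v)}=e^{-\Omega(t\ln^2t)}$.

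The choices of $(d,F)$ and the passage to the free law cost $e^{O(t\ln t)}$. So, with overwhelming probability, the second iteration reduces every such $d$ to weight below $2k$.

*Third iteration.* Fix $d$ with $|d|\le2k$, and a position $j$. In each layer, $j$ shares its check with another position of $d$ with probability at most $2k/q=O(1/\ln t)$. This happens in $v/2$ or more layers with probability at most $2^v(2k/q)^{v/2}=e^{-\omega(t)}$. There are $e^{o(t)}$ pairs $(d,j)$. So, with overwhelming probability, the third iteration corrects every such $d$. ∎

**Decoders with any number of iterations.** A *selection decoder* receives $s$, but not $H$. It may use randomness and unlimited computation, and it may ask any number of adaptive queries. A query is a position $j$ and a set $\mathcal P$ of possible columns. If $h_j\in\mathcal P$, the decoder receives $h_j$, and we say that $j$ is *opened*. Otherwise the answer is "no". The decoder is stopped once it has opened $K$ distinct positions. It succeeds if it has opened all of $E$. Charging only for positive answers is an idea also used in adaptive data analysis [14].

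This model covers any bit flipping decoder whose decision on a position not yet flipped depends only on that position, its column, the syndromes so far, and the columns already flipped. A run that flips more than $K$ distinct positions counts as a failure. In-place and black-gray decoders [15] are examples. BF-Max is another: lower the threshold from $v$, scanning in random order, until a position qualifies.

**Theorem 2.** Assume (1) and $K\le te^{o(\tau)}$. For any family of at most $\exp(t/\ln^6t)$ selection decoders, the probability that all of them fail is at least $\Phi(\tau-\mu)^te^{-o(t)}$.

The proof uses the following lemma, proved in Appendix B. It says that errors with low scores are hard to locate while the columns in $W$ stay hidden.

**Lemma 5.** In the masked setting, let $\mathcal O$ be a set of at most $K$ positions determined by $W$, the columns outside $W$, and $s$. Let $x>0$. The probability that (R1) and (R2) hold, that $R\subseteq\mathcal O$, and that at most one position of $R$ has score above $x$, is at most
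$$\big(CKe^{x^2/2}/n\big)^m+e^{-\Omega(t/\ln^2t)},$$
where $C$ is a constant.

**Proof of Theorem 2.** We may assume $K\ge t$ and fix the coins of the decoders. Fix $\eta\in(0,1)$, and put $x=\tau-\eta$ and $M=\lfloor nm/K\rfloor$. Let $A$ be the event that at most one error has score above $x$. Consider one decoder.

Generate the masked setting from $(H,E)$ by choosing $R$ uniformly inside $E$, and $W\setminus U$ uniformly outside $E$. Suppose that the decoder succeeds on $(H,E)$. Then $R$ consists of the first $m$ errors opened with probability $\binom tm^{-1}$. Independently, $W\setminus U$ contains no opened position with probability at least
$$\Big(1-\frac K{n-t-M}\Big)^M\ge e^{-2m}.$$
If both events occur, every query on $W$ is answered "no" until all of $R$ has been opened.

Let $\mathcal O$ be the set that the decoder opens when all its queries on $W$ are answered "no". We have shown that
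$$\Pr(A,\ \text{success})\le\binom tm e^{2m}\Pr(A,\ R\subseteq\mathcal O).$$
The view determines $\mathcal O$ and the scores in $R$. Given a regular view, Proposition 4(a) bounds the probability that at most one score in $U$ exceeds $x$ by $u\,\Phi(x-\mu)^{u-1}e^{o(m)}=\Phi(x-\mu)^te^{O(m)}$. Lemmas 2 and 5 therefore give
$$\Pr(A,\ \text{success})\le e^{-\omega(t)}+\binom tm e^{O(m)}\,\Phi(x-\mu)^t\Big[\big(CKe^{x^2/2}/n\big)^m+e^{-\Omega(t/\ln^2t)}\Big].$$
Here $\binom tm=e^{O(m\ln\ln t)}$ and $Ke^{x^2/2}/n=e^{-\eta\tau+o(\tau)}$. So the right side is at most $\Phi(x-\mu)^te^{-m\eta\tau/2}$.

Summed over the family, this is $o(\Pr(A))$ by Proposition 4(b). Hence all the decoders fail with probability at least $\Phi(\tau-\eta-\mu)^te^{-o(t)}$. Let $\eta\to0$. ∎

**Arbitrary thresholds.** A low threshold may flip far more than $K$ positions. We show in Appendix C that the decoder does not recover from this. Flipping every position is reversible, so the relevant size is $\|d\|=\min(|d|,n-|d|)$.

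**Lemma 6.** Let $L\le e^{o(\tau)}$ and $D=tL^8\ln^3t$. With overwhelming probability, every sequence of at most $L$ thresholds that decodes $E$ has $\|d^{(i)}\|<2D$ for all $i$.

**Proof of Theorem 1(b).** Thresholds may be taken in $\{0,\dots,v+1\}$, and short sequences may be padded with $v+1$. Fix a sequence. For each iteration, also fix whether to open the flipped positions or the unflipped ones. This defines a selection decoder that simulates Algorithm 1: it can update the syndrome in both cases, since $H\mathbf 1=(w\bmod2)\mathbf 1$. There are $(2v+4)^L$ such decoders. Give them the budget $K=4LD=te^{o(\tau)}$.

Suppose that a sequence decodes $E$ and that the event of Lemma 6 holds. Every flipped set then has $\|F\|<4D$, so one of these decoders completes the simulation within its budget. The sum of the sets it opens is $E$ or the complement of $E$, and the complement is too large. So this decoder opens all of $E$. Apply Theorem 2. ∎

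**Fixed thresholds and two iterations.** The rule in Theorem 1(a) needs both its dependence on the syndrome and its third iteration. The proof is in Appendix D.

**Theorem 3.** Assume (1). The DFR of Algorithm 1 is $e^{-o(t)}$ in each of the following cases.

(a) $L=o(\tau/\ln\ln t)$, and the thresholds depend only on the parameters and the iteration index.

(b) $L=2$, the first threshold is any function of $s$, and the second is any function of $(H,E)$.

## V. Consequences for Parameter Design

For a target DFR $2^{-ct}$, define $x_c$ by $\Phi(-x_c)=2^{-c}$. Under (1), three iterations meet the target if $\liminf(\mu-\tau)>x_c$. No threshold rule with $e^{o(\tau)}$ iterations meets it if $\limsup(\mu-\tau)<x_c$. The critical length thus solves
$$n=\frac{4wt}{\ln\big(4v/(\tau+x_c)^2\big)}.$$

Across the window (1), $\mu-\tau$ is affine in $n$ up to $o(1)$. Since $\ln\Phi$ is concave, the limiting optimal waterfall is concave in the length. This is an asymptotic counterpart, for our ensemble, of the assumption in [11].

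The window has relative width $O(\ln^{-3/2}t)$ in $n$. Theorem 3 therefore compares failure rates at equal parameters, and does not claim a constant-factor saving in length. Our $o(t)$ terms decay slowly and do not certify concrete parameter sets. Quasi-cyclic ensembles are not covered, and the lower bounds do not apply to belief propagation or to maximum likelihood decoding.

## Appendix A. Regular Views and the Law of One Layer

Condition on $W,U,R$ and the columns outside $W$. Under the free law $P^\circ$, the counts $G_a=N_a(U)$ are independent $\mathrm{Bin}(T_a,p)$ variables. The true law conditions on $\sum_{a\in b}G_a=u$ in each layer. The sign $(-1)^{G_a}=\sigma_a\varphi_a$ has free mean $\varepsilon_a=(1-2p)^{T_a}$. For a check that is not exceptional,
$$pT_a=u/q+\tilde O(t^{-0.1}),\qquad \varepsilon_a=\varepsilon e^{2\kappa}\big(1+\tilde O(t^{-0.1})\big).\tag{5}$$

**Proof of Lemma 2.** In the plain setting only (R3) needs proof.

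(R1). The $T_a$ are negatively associated, and each is exceptional with probability $e^{-\Omega(t^{0.8})}$. A violation gives $t^{1/4}/2$ deviations of the same sign. By a union bound, this has probability $e^{-\Omega(t^{1.05})}$.

(R2). The $N_a$ are negatively associated, and $\mathbb E\binom{N_a}k\le\kappa^k/k!$. Hence $\mathbb E\exp(N_a\mathbf 1_{N_a>t^{0.1}})\le1+1/r$, and the first condition fails with probability at most $e^{1-t^{1.1}}$. For the second, apply Hoeffding's inequality to $\min\{N_a(N_a-1),t^{0.2}\}$, whose mean is at most $\kappa^2$. The failure probability is at most $\exp(-2r\kappa^4/t^{0.4})=\exp(-t^{1.6-o(1)})$.

(R3). Assume (R1) and use the free law. The two sums in a layer have mean $\tilde O(t^{1/2})$, so the layer is unbalanced with probability $e^{-\Omega(t^{0.6})}$. This gives the last claim of the lemma, since leaving the free law in one layer costs only $n+1$. More than $t^{0.45}$ layers are unbalanced with free probability at most $2^ve^{-\Omega(t^{1.05})}$.

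(R4). Exceptional checks contribute $O(t^{5/4})$. The rest of the sum has free mean $\tilde O(t^{2.4})$ and terms bounded by $t^{0.9}$. By Hoeffding's inequality, (R4) fails with free probability $e^{-\Omega(t^{1.1})}$.

The last two bounds absorb the factor $e^{O(t\ln t)}$. ∎

**Proof of Lemma 3.** Condition the free law on the signs. The $G_a$ stay independent. The generating function of $G_a$ is proportional to
$$(1-p+pX)^{T_a}\pm(1-p-pX)^{T_a}.$$
This polynomial is even or odd, and its zeros lie on the imaginary axis. So $G_a$ is a constant plus twice a sum of independent Bernoulli variables.

With $\sigma'=\sigma_a\varphi_a$, differentiation gives
$$\mathbb EG_a=pT_a\frac{1-\sigma'(1-2p)^{T_a-1}}{1+\sigma'\varepsilon_a},\qquad \mathbb EG_a(G_a-1)=p^2T_a(T_a-1)\frac{1+\sigma'(1-2p)^{T_a-2}}{1+\sigma'\varepsilon_a}.$$
By (5), a check that is not exceptional has
$$\mathbb EG_a=pT_a-2\sigma'\frac uq\varepsilon e^{2\kappa}+\tilde O(t^{-0.6}),\qquad \operatorname{Var}G_a=pT_a+\tilde O(t^{-0.5}).\tag{6}$$
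For an exceptional check, both moments are $\tilde O(1)$. Indeed $pT_a\le pw=\tilde O(1)$, and each possible parity has probability $\Omega(\min\{1,pT_a\})$.

Let $B$ and $B'$ be the sums of $G_a$ over the unsatisfied and the satisfied checks of the layer. Balance and (R1) give $\sum_{a\in b}\sigma_aT_a=\tilde O(t^{1.9})$, so $\beta_b=\frac12+\tilde O(t^{-0.1})$. Summing (6) with weights $(1\mp\sigma_a)/2$ gives
$$\mathbb EB=u\beta_b+\tilde O(t^{0.4}),\qquad \mathbb EB'=u(1-\beta_b)+\tilde O(t^{0.4}).$$
Both variances are $\frac u2(1+\tilde O(t^{-0.1}))$.

Let $k=u\beta_b+z\sqrt u$ have the parity of $B$, with $|z|\le t^{0.3}+1$. Write $\approx$ for equality up to a factor $\exp(\tilde O(t^{-0.1})(1+z^2))$. Lemma 1 gives
$$\Pr(B=k)\approx\Pr(B'=u-k)\approx\frac{2e^{-z^2}}{\sqrt{\pi u}},\qquad \Pr(B+B'=u)=\frac{2+\tilde O(t^{-0.1})}{\sqrt{2\pi u}}.\tag{7}$$
Therefore
$$\Pr(B=k\mid B+B'=u)\approx2\sqrt{\frac2{\pi u}}\,e^{-2z^2}\approx2\binom uk\beta_b^k(1-\beta_b)^{u-k}.$$

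Given $B=k$, the vector $(X_{jb})_{j\in U}$ is uniform among those of weight $k$. Each pattern on $U\setminus\{j_0\}$ has exactly one extension of the right parity. Both $2\beta_b$ and $2(1-\beta_b)$ are $1+\tilde O(t^{-0.1})$. This proves the first claim.

For the second, apply Bernstein's inequality to $B$ and divide by $\Pr(B+B'=u)$. Only deviations of size $O(t)$ are possible under the true law, so the resulting tail is Gaussian. ∎

## Appendix B. Locating Errors with Low Scores

We prove Lemma 5 by comparing the law of $s$ with a law that does not depend on $R$. Condition on $W,U,R$ and the columns outside $W$, and assume (R1) and (R2).

Let $\mathcal S$ be the set of syndromes whose weight in every layer has the parity of $t$. The true law $P$ is supported on $\mathcal S$. For any possible signs, (6) shows that the total of the $G_a$ in a layer has conditional variance $u(1+\tilde O(t^{-1/2}))$. Without conditioning, this total is $\mathrm{Bin}(M,p)$. Bayes' rule and Lemma 1 give
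$$P(s)\le e^{\tilde O(\sqrt t)}\,2^vP^\circ(s)\qquad(s\in\mathcal S).\tag{8}$$

Put $\rho=1-2\kappa$. Let $Q$ make the signs independent, with mean $0$ on exceptional checks and $\rho\varepsilon_a$ elsewhere. This law depends only on the $T_a$. Moreover,
$$2^vQ(\mathcal S)=\prod_b\Big(1\pm\prod_{a\in b}\mathbb E_Q\sigma_a\Big)\le2.$$

An exceptional check contributes at most $\ln2$ to $\ln(P^\circ/Q)$. Any other check contributes
$$\ln\frac{1+\sigma_a\varphi_a\varepsilon_a}{1+\sigma_a\rho\varepsilon_a}=-2\varepsilon\sigma_a(N_a-\kappa)+\sigma_ac_a-\tfrac12\varepsilon_a^2(1-\rho^2)+O(\varepsilon^3),$$
where
$$c_a=\varepsilon_a\zeta_a-2(\varepsilon_a-\varepsilon)(N_a-\kappa),\qquad \varepsilon_a-\varepsilon=O(\varepsilon\kappa).$$
We sum the four terms separately.

- By (2), the first sums to $\mu\sum_{j\in R}\xi_j+\tilde O(t^{0.6})$. The error accounts for the exceptional checks, using (R1) and (R2).
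- In the second, heavy checks contribute $\tilde O(t^{0.6})$. Let $\Xi$ be the sum over the checks that are neither heavy nor exceptional.
- The third sums to $-\frac12m\mu^2(1+O(\kappa))=-\frac12m\mu^2+o(m)$.
- The fourth sums to $\tilde O(\sqrt t)$.

Hence
$$\ln\frac{P^\circ(s)}{Q(s)}\le\mu\sum_{j\in R}\xi_j-\frac{m\mu^2}2+\Xi+o(m).\tag{9}$$

By (3) and (R2), the coefficients of $\Xi$ satisfy $\varepsilon\sum|c_a|=O(t\kappa^2)$ and $\sum c_a^2=O(t\kappa^2)$. In particular, its free mean is $o(m)$.

In each layer, discard one check that has $N_a=0$ and is not exceptional. This changes $\Xi$ by $o(m)$. On $\mathcal S$, each discarded sign is determined by the others, and it has free probability $\frac12+O(\varepsilon)$. So (8) bounds the law of the remaining signs by $e^{\tilde O(\sqrt t)}$ times their free law. Hoeffding's inequality now gives
$$P(\Xi>m)\le\exp\big(\tilde O(\sqrt t)-\Omega(m^2/(t\kappa^2))\big)=e^{-\Omega(t/\ln^2t)}.$$

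Suppose that $\Xi\le m$ and that at most one score in $R$ exceeds $x$. Then $\sum_{j\in R}\xi_j\le mx+2\sqrt v$. Since $\mu x-\mu^2/2\le x^2/2$, (8) and (9) give
$$P(s)\le e^{m(x^2/2+2)}\,2^vQ(s).$$

Finally, sum over $s\in\mathcal S$ and average over $R$. Given $W$ and the columns outside it, $R$ is uniform. For each fixed $s$, it lies in $\mathcal O$ with probability at most $(K/(n-M))^m\le(2K/n)^m$. ∎

## Appendix C. No Recovery from a Large Discrepancy

We prove Lemma 6. A large discrepancy has a nearly uniform syndrome, and a uniform syndrome is unlikely to single out a prescribed set of positions. We obtain the uniformity by randomly exchanging entries between a few pairs of columns.

**Step 1: a property of $H$.** With overwhelming probability, every set $Z$ satisfies
$$\sum_a\big(N_a(Z)-|Z|/q\big)^2\le12w(|Z|+v)\ln(n+1).\tag{10}$$
Under the free law, $N=N_a(Z)$ is $\mathrm{Bin}(w,|Z|/n)$. If $N'$ is an independent copy, $N-N'$ is a sum of $J\le w$ uniform signs, with $\mathbb EJ\le2w|Z|/n$. By Jensen's inequality,
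$$\mathbb Ee^{(N-\mathbb EN)^2/4w}\le\mathbb Ee^{(N-N')^2/4w}\le\mathbb E\Big(1-\frac J{2w}\Big)^{-1/2}\le1+\frac{|Z|}n.$$
So a fixed $Z$ violates (10) with true probability at most $e^{|Z|}(n+1)^{-3|Z|-2v}$. Sum over $Z$.

**Step 2: uniform syndromes.** Let $Z_1,Z_2$ be fixed sets of the same size $k\ge D/2$, all of whose subsets satisfy (10). Let $s$ be uniform. We claim that, except with probability $e^{-\Omega(tL^4\ln^2t)}$, every threshold flips a set $F$ with
$$\big||F\cap Z_1|-|F\cap Z_2|\big|<\frac k{4L}.\tag{11}$$

For $Z\in\{Z_1,Z_2\}$, define
$$f_x(\sigma)=\sum_{j\in Z}(\xi_j-x)^+=\max_{Z'\subseteq Z}\sum_{j\in Z'}(\xi_j-x).$$
By (2) and (10), $f_x$ is convex and $O(\sqrt{k\ln t})$-Lipschitz. Put $\gamma=1/(40L)$. Convex concentration gives $|f_x-\mathbb Ef_x|\le\gamma^2k$ for all $x\in\gamma\mathbb Z$ with $|x|\le3\sqrt v$, except with the stated probability.

The ratio $(f_x-f_{x+\gamma})/(\gamma k)$ lies between the fractions of $Z$ with score at least $x+\gamma$ and at least $x$. By Berry–Esseen, each score has distribution function $\Phi+o(\gamma)$. Thus, for every real $x$, the fraction of $Z$ with score at least $x$ is within $4\gamma$ of $1-\Phi(x)$. This proves (11).

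**Step 3: certificates.** Suppose that a successful run reaches a discrepancy with $\|\cdot\|\ge2D$. Since $(1-\frac1{2L})^L\ge\frac12$, there is a state $d=d^{(i)}$, $i<L$, with
$$\|d\|\ge D,\qquad \|d^{(i+1)}\|\le\Big(1-\frac1{2L}\Big)\|d\|.\tag{12}$$
Set
$$k_0=\lceil q(L+2+\ln q)\rceil=O(tL),\qquad k_1=2(L+1)k_0,\qquad k_2=(L+2)k_1.$$
Let $l$ be the first index such that $d$ is within Hamming distance $k_2$ of the span of $\mathbf 1,d^{(0)},\dots,d^{(l)}$. Then $1\le l\le i$, because $D>k_2+t$. Let $V$ be the span of $\mathbf 1,d^{(0)},\dots,d^{(l-1)}$, and let $V^+=V+\langle d\rangle$. We have $\dim V\le L$.

While some word of $V$ has between $1$ and $k_1-1$ ones on the remaining positions, delete those positions. Each step lowers the dimension of the restriction of $V$, so at most $Lk_1$ positions are deleted. On the remaining positions, every word of $d+V$ has more than $k_1$ ones. Since $\mathbf 1\in V$, those words are nonconstant there, and every nonconstant word of $V^+$ takes each value at least $k_1$ times.

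Now choose disjoint pairs of remaining positions in $k_0$ rounds. Within a round, while some nonconstant word of $V^+$ has equal entries on every pair of that round, add an unused pair on which its entries differ. Each addition lowers the dimension of the space of words with equal entries on those pairs. So a round uses at most $L+1$ pairs. At most $k_1$ positions are used in total, and each choice is therefore possible.

Let $\delta(z)$ be the vector of the sums $z_j+z_{j'}$ over the pairs. Put $\mathcal C=\delta(V)$ and $\mathcal C^+=\delta(V^+)$. Then
$$\delta(d)\notin\mathcal C,\qquad|\mathcal C^+|\le2^{L+1},\qquad\mathcal C^+\text{ has minimum distance at least }k_0.\tag{13}$$

A *certificate* lists:

- $l$ and the first $l$ thresholds;
- an expression for $d$ as a combination of $\mathbf 1,d^{(0)},\dots,d^{(l)}$ plus a vector of weight at most $k_2$;
- the pairs, and the values of $d^{(0)},\dots,d^{(l-1)},d$ on them, subject to (13).

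There are $e^{O(tL^3\ln t)}$ certificates.

**Step 4: random exchanges.** Fix a certificate. Draw $H^0$ from the ensemble. Independently for each pair and each layer, exchange the checks of the two positions with probability $\frac12$. The result $H$ also follows the ensemble, and
$$Hz=H^0z+\Lambda(\delta(z)),$$
where the linear map $\Lambda$ depends linearly on the exchange bits.

Given $H^0$, the restriction $\Lambda|_{\mathcal C^+}$ is uniform on a subspace of $\mathrm{Hom}(\mathcal C^+,\mathbb F_2^r)$. Let $I$ be the index of that subspace. Since $\delta(d)\notin\mathcal C$, each value of $\Lambda(\delta(d))$ has probability at most $I2^{-r}$, even given $\Lambda|_{\mathcal C}$.

By duality, $I$ counts the maps $f$ from checks to $\mathcal C^+$ with the following property: whenever a pair occupies checks $a,a'$ of a layer, $f(a)$ and $f(a')$ agree in the coordinate of that pair.

Consider one layer, and suppose first that the paired positions choose independent uniform checks. Let the most frequent value of $f$ occur $q-g$ times. Two random checks have different values with probability at least $g/q$. By (13), the violation probabilities of the pairs sum to at least $k_0g/q$. So $f$ has the property with probability at most $e^{-k_0g/q}$. The expected number of such maps is at most
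$$\sum_{g\ge0}2^{L+1}\big(q\,2^{L+1}e^{-k_0/q}\big)^g\le2^{L+2}.$$
In the actual ensemble, any placement of at most $k_1$ positions is at most $e^{k_1^2/n}$ times as likely as under independent choices. Hence
$$\mathbb EI\le\big(2^{L+2}e^{k_1^2/n}\big)^v=e^{O(tL^4\ln t)}.$$

**Step 5: conclusion.** Condition on $H^0$ and $E$. Simulate $l$ iterations in which the paired positions take the values in the certificate and all other positions follow its thresholds. If the certificate describes a true run, this simulation reproduces it.

Unpaired columns are not affected by the exchanges. By induction, the first $l$ syndromes of the simulation, and then $d$, are functions of $\Lambda|_{\mathcal C}$. Condition on this restriction too. Now $d$ is fixed, while each value of $Hd$ has probability at most $I2^{-r}$.

Assume $\|d\|\ge D$, and let $Z$ be the smaller of $d$ and its complement. Fix sets of unpaired positions $Z_1\subseteq Z$ and $Z_2\subseteq Z^c$, each of size $\|d\|-k_1$. If (12) holds, the next flipped set or its complement is a set $F'$ with
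$$|F'\cap Z|-|F'\setminus Z|\ge\frac{\|d\|}{2L}.$$
Since $k_1\le D/(4L)$, this violates (11). For unpaired sets, (10) depends only on $H^0$.

Therefore the probability that (10) holds and the certificate describes a run satisfying (12) is at most $\mathbb EI\cdot e^{-\Omega(tL^4\ln^2t)}$. The sum over all certificates is $e^{-\omega(t)}$. ∎

## Appendix D. Fixed Thresholds and Two Iterations

We prove Theorem 3, working in the plain setting. Put $\Gamma=\ln\ln t$ and $k=\lfloor t/\ln^2t\rfloor$.

**Typical scores.** Condition on $E$ and on a syndrome with all layers balanced. Each counter is a sum of independent bits with means $\frac12+\tilde O(t^{-0.1})$.

For an error, Lemma 3 gives $\mathbb Ez_b=\tilde O(t^{-0.1})$. So $\mathbb EX_{jb}=\beta_b+\tilde O(t^{-0.6})$ and $\mathbb E\xi_j=\mu+o(1)$. For any other position, even given the error columns, the mean of $X_{jb}$ is within $O(t/n)$ of the fraction of unsatisfied checks in layer $b$. So $\mathbb E\xi_j=\tilde O(t^{-1/2})$.

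The following therefore hold with conditional probability $1-o(1)$.

- (T1) $\sum_j(|\xi_j|-\tau-\Gamma)^+\le k$. By Hoeffding's inequality, the mean of this sum is $o(k)$.
- (T2) At least $te^{\tau/2}$ correct positions have score above $\tau-1$, and at least as many have score below $-(\tau-1)$. Given the error columns, Lemma 1 gives expected counts $\Omega(te^\tau/\tau)$. Negative association bounds each variance by the mean.
- (T3) At least $t/2$ errors have positive score, and only $o(n)$ counters are within distance $1$ of a given threshold determined by $s$. Both follow from Berry–Esseen and Markov's inequality.

The same two inequalities give a constant $c_0\in(0,\frac12)$ such that, with conditional probability at least $c_0$:

- (T4) At least $c_0t$ errors have score below $\tau-1$.

**Proof of (a).** Put
$$\Delta=\frac2{\sqrt v}\Big(\frac yq-\frac v2\Big),\qquad x_i=\frac2{\sqrt v}\Big(\mathtt{th}^{(i)}-\frac v2\Big).$$
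The values of $\Delta$ for which some $|x_i\pm\Delta|$ lies in $[\tau-1,\tau+2\Gamma]$ form $4L$ intervals of length $O(\Gamma)$. Choose $\Delta_0$ at distance more than $1$ from all of them, with $|\Delta_0+\mu/2|=O(L\Gamma)=o(\tau)$.

*Moving the syndrome weight.* We claim that, with probability $e^{-o(t)}$, all layers are balanced and $|\Delta-\Delta_0|\le1$.

For such $s\in\mathcal S$, (7) gives $P(s)=e^{o(t)}2^vP^\circ(s)$. Under $P^\circ$ the signs are independent with mean $\varepsilon_0=\varepsilon(1+\tilde O(1/t))$. Let $P^*$ make them independent with mean $-\Delta_0/\sqrt v$. The empirical mean of the signs is $-\Delta/\sqrt v$. The quadratic upper bound on relative entropy gives
$$\ln\frac{P^\circ(s)}{P^*(s)}\ge-O\big(r(\Delta/\sqrt v+\varepsilon_0)^2\big)=-o(q\tau^2)=-o(t).$$
Also $2^vP^*(\mathcal S)=1+o(1)$.

Under $P^*(\cdot\mid\mathcal S)$ the layers are independent, and each has density at most $3$ with respect to its unconditioned law. The mean of each sign changes by $e^{-\Omega(q)}$. So all layers are balanced with probability $1-o(1)$, and $\Delta$ has mean $\Delta_0+o(1)$ and variance $O(1/q)$. The claim follows.

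*Removing extreme scores.* Take an instance with such a syndrome that satisfies (T1) and (T2). While some $|\xi_j|\ge\tau+2\Gamma$, choose an unused position $j'$ with the same error bit as $j$ and with $|\xi_{j'}|\le\tau+\Gamma+1$. Exchange their checks in the first $b$ layers. This preserves the syndrome and all other scores.

As $b$ goes from $0$ to $v$, the score of $j$ moves to that of $j'$ in steps of at most $2/\sqrt v$. Choose $b$ so that $|\xi_j|$ falls by an amount in $[1,2]$. Then $|\xi_{j'}|$ stays below $\tau+2\Gamma$. By (T1), at most $k$ exchanges are needed, and partners are always available.

The pair $(H,E)$ is uniformly distributed, and this map is at most $(n^2v+1)^k=e^{o(t)}$ to one. So with probability $e^{-o(t)}$:

- $|\Delta-\Delta_0|\le1$;
- all scores satisfy $|\xi_j|<\tau+2\Gamma$;
- at least $3D$ scores exceed $\tau-1$, and at least $3D$ are below $-(\tau-1)$.

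While the discrepancy is $E$ or $E+\mathbf 1$, iteration $i$ flips either $\{j:\xi_j\ge x_i-\Delta\}$ or $\{j:-\xi_j\ge x_i+\Delta\}$. By the choice of $\Delta_0$, this set is empty, is everything, or has $\|F\|\ge3D$. The run therefore stays in those two states or reaches $\|d\|\ge2D$. By Lemma 6, it fails outside an event of probability $e^{-\omega(t)}$. ∎

**Proof of (b).** Here $D=O(t\ln^3t)$. With overwhelming probability, every $d$ with $c_0t/2\le\|d\|\le3D$ satisfies:

- (U1) all but $\sqrt v$ layers of $Hd$ have weight between $q/4$ and $3q/4$;
- (U2) fewer than $4k$ of the counters computed from $Hd$ differ from $v/2$ by more than $k$.

To see this, we may assume $|d|=\|d\|$. Under the free law, the signs have mean $t^{-\Omega(1)}$. So (U1) fails with probability $e^{-\Omega(q\sqrt v)}$.

If (U2) fails, some set $F$ of size $k$, inside $d$ or disjoint from it, has $|\sum_a\sigma_aN_a(F)|>2k^2$. This sum has free mean $O(kv\,t^{-\Omega(1)})=o(k^2)$. The Chernoff bound used for Theorem 1(a) gives probability $e^{-\Omega(k^3/v)}$. Both bounds absorb the factor $e^{\tilde O(t)}$ from the choices of $d,F$ and from the free law.

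Properties (T2)–(T4) imply $\|d^{(1)}\|\ge c_0t$ for every first threshold. If the DFR is at least $c_0/2$, we are done. Otherwise, with probability at least $c_0/3$, the decoder succeeds and all the properties above hold, together with the event of Lemma 6. In particular, $c_0t\le\|d^{(1)}\|<2D$. We map each such instance to a failing one.

Write $d=d^{(1)}$, and let $\beta$ be its more frequent bit. Call a position *available* if it lies outside $E$, has $d_j=\beta$, and has first counter at distance more than $1$ from the first threshold. All but $o(n)$ positions are available. By (U2), we can choose an available $j^*$ whose second counter is within $k$ of $v/2$.

In each of $3k$ layers, exchange the check of $j^*$ with that of a new available position. By (U1), we can choose the layers and partners so that each exchange raises the counter of $j^*$ computed from $Hd$ if $\beta=0$, and lowers it if $\beta=1$.

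The exchanges preserve $HE$, $Hd$, the first threshold, and every first decision except possibly that on $j^*$. So the new discrepancy $\tilde d$ is $d$ or $d+\{j^*\}$. In the second case, the counter of $j^*$ is reflected about $v/2$. In both cases, one of the following holds:

- $j^*\notin\tilde d$, and its second counter is at least $v/2+2k$;
- $j^*\in\tilde d$, and its second counter is at most $v/2-2k$.

If the new matrix satisfies (U2), both $\tilde d$ and its complement contain positions with counters within $k$ of $v/2$. Then no second threshold flips exactly $\tilde d$.

The map is at most $(n^2v)^{3k}=e^{o(t)}$ to one, and the matrices violating (U2) have probability $e^{-\omega(t)}$. Hence the DFR is $e^{-o(t)}$. ∎
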